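\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{statement}{Statement}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Ai}{\operatorname{Ai}}

\begin{document}

\sloppy

\title{On the Guaranteed and Equilibrium Capacities of the Multiuser Vector Adder Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study uncoordinated transmission over the $Q$-frequency $S$-user vector adder channel without assuming that the users follow one agreed input distribution. Each user is decoded with the others treated as noise. For all $Q,S\ge2$ and every block length, the uniform input is shown to be a saddle point against independent interferers with arbitrary distributions, and to be the only Nash equilibrium of users who maximize their own rates. Hence, when $Q\to\infty$, $S=\gamma Q$ and then $\gamma\to\infty$, both the guaranteed and the equilibrium capacity tend to $0.7213\ldots$ bit per subchannel, below the optimum $0.8371\ldots$ for an agreed distribution. We also find the guaranteed capacity as $Q\to\infty$ when $\beta Q$ interferers collude and the rest transmit uniformly. As $\gamma\to\infty$, the loss caused by the coalition vanishes if and only if $\beta=o(\sqrt\gamma)$. For $\beta/\sqrt\gamma\to\infty$ the capacity is asymptotic to $\kappa\gamma/\beta^2$ nats per subchannel, where $\kappa=3.787\ldots$ is determined by the first zero of the Airy function.
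\end{abstract}

\section{Introduction}

Chang and Wolf \cite{CW} proposed two noiseless models in which each of $S\ge2$ users occupies one of $Q\ge2$ frequencies (subchannels) in every time slot. The receiver of the A-channel sees which frequencies are occupied; for its capacity see \cite{BP,WZ}. The receiver of the B-channel, or vector adder channel, sees how many users occupy each frequency.

This paper deals with the B-channel. In a block of $n$ slots, user $i$ sends a word $X_i=(X_i^1,\ldots,X_i^n)\in\{1,\ldots,Q\}^n$ with distribution $P_i$. The output is $Y=(Y^1,\ldots,Y^n)$, where
\[
Y^\tau=\sum_{i=1}^S \e_{X_i^\tau}
\]
and $\e_1,\ldots,\e_Q$ are the unit vectors of $\mathbb{Z}^Q$. In uncoordinated transmission the other users act as noise, and the rate of user $i$ is
\[
R_i=\frac1n I(X_i;Y).
\]
A rate multiplied by $S/Q$ is called relative. Information is measured in nats unless bits are named. By $N_\lambda$ we denote a Poisson variable with mean $\lambda$.

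Frolov, Rybin and Zyablov \cite{FRZ} (see also \cite{FZ}) considered $n=1$, a distribution common to all users, and the limit $Q\to\infty$, $S=\gamma Q$. They obtained two lower bounds on the relative capacity. The uniform distribution gives
\[
c^{\text{unif}}(\gamma)=\gamma\,\E\ln\frac{N_\gamma+1}{\gamma}.
\]
This function has its maximum $c^*=0.8371\ldots$ bit at $\gamma^*=1.3382\ldots$ and tends to $1/2$ nat, or $0.7213\ldots$ bit, as $\gamma\to\infty$. For $\gamma>\gamma^*$ a distorted distribution, which sends the surplus load to one frequency, retains the value $c^*$. Bakin and Evseev \cite{BE} proved that no common distribution does asymptotically better.

Both bounds presuppose that all the other users follow a prescribed distribution, although an uncoordinated user has no control over them. We determine how far the bounds extend without this assumption.

The first bound extends to arbitrary independent interferers. A user who transmits uniformly never gets less than in the all-uniform system, and no larger rate can be guaranteed (Theorem~\ref{th:saddle}). The second bound cannot be sustained by users who maximize their own rates, since the all-uniform system is the only equilibrium (Theorem~\ref{th:nash}). These two results are exact for all $Q$, $S$ and $n$. Finally, we compute the guaranteed capacity as $Q\to\infty$ when one coalition acts among otherwise uniform users (Theorem~\ref{th:coal}). At large load the critical size of the coalition is of order $\sqrt{SQ}$, a vanishing fraction of the users (Theorem~\ref{th:load}).

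Such questions are well studied for Gaussian channels. See \cite{DC} for the worst noise, and \cite{YRBC,LE} for selfish users, where the sum rate of joint decoding serves as a potential, as it does here. In \cite{BT} the strategies of the users are codes, which leads to a different game. Adversarial users of general multiple-access channels are treated in \cite{SBDP}. For $n=1$, one step of Theorem~\ref{th:nash} is close to the entropy comparisons for sums of nonidentical multinomial vectors in \cite{KR,Ba}. To handle words with dependent symbols we differentiate the entropy along a Markov process, an idea used for maximum entropy problems in \cite{Jo,Yu}. Theorem~\ref{th:load} leads to a minimization of Fisher information of the kind studied in robust statistics \cite{Hu}.

\section{Independent interferers}

In this section and the next, the words $X_1,\ldots,X_S$ are independent. The symbols within a word may be dependent. Let $\U$ be the uniform distribution on $\{1,\ldots,Q\}^n$.

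Suppose first that $n=1$ and that all users have the same positive distribution $(q_1,\ldots,q_Q)$. As noted in \cite{FRZ}, $P(y\mid X_1=j)/P(y)=y_j/(Sq_j)$. Therefore
\begin{equation}\label{eq:d}
D(P_{Y|X_1=j}\|P_Y)=d(q_j),\quad d(p)=\E\ln\frac{1+K_p}{Sp},
\end{equation}
where $K_p$ is binomial with parameters $S-1$ and $p$. The rate of a user in the all-uniform system is thus
\[
r(Q,S)=d(1/Q),
\]
and $\gamma\,r(Q,\gamma Q)\to c^{\text{unif}}(\gamma)$ as $Q\to\infty$.

We call $\max_{P_1}\min_{P_2,\ldots,P_S}R_1$ the guaranteed capacity. It is the capacity of the compound channel \cite{BBT} in which the interferers draw their blocks independently from distributions that are fixed but unknown.

\begin{theorem}\label{th:saddle}
Let $Q,S\ge2$ and $n\ge1$. For independent users with arbitrary distributions $P_1,\ldots,P_S$,
\[
R_1(P_1,\U,\ldots,\U)\le r(Q,S)\le R_1(\U,P_2,\ldots,P_S).
\]
In particular, the guaranteed capacity equals $r(Q,S)$.
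\end{theorem}

\begin{proof}
If the interferers are uniform, the channel of user~1 is memoryless and invariant under permutations of the frequencies. The uniform input achieves its capacity, which gives the left inequality.

Now let $P_1=\U$. The symbols of $X_1$ are independent, so
\begin{equation}\label{eq:slots}
I(X_1;Y)\ge\sum_{\tau=1}^n I(X_1^\tau;Y^\tau).
\end{equation}
It is therefore enough to treat $n=1$. Put $m=S-1$, let $W_j$ be the number of interferers on frequency $j$, and write $\E W_j=mp_j$. Then $\sum_jp_j=1$ and $\E Y_j=mp_j+1/Q$. Lemma~\ref{lem:var} of the appendix, with $T_j(k)=k/\E Y_j$, gives
\[
I(X_1;Y)\ge\frac1Q\sum_{j=1}^Q\Big[\E\ln(1+W_j)-\ln\Big(mp_j+\frac1Q\Big)\Big].
\]

Hoeffding's theorem \cite{Ho} states that, among sums of $m$ independent Bernoulli variables with a given mean, the binomial one maximizes the expectation of every convex function. Hence $\E\ln(1+W_j)\ge\E\ln(1+K_{p_j})$, and the $j$-th bracket is at least $F(p_j)$, where
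\begin{equation}\label{eq:F}
F(p)=\E\ln(1+K_p)-\ln(mp+1/Q).
\end{equation}
By Lemma~\ref{lem:convex}, $F$ is convex on $[0,1]$. Consequently
\[
I(X_1;Y)\ge\frac1Q\sum_{j=1}^QF(p_j)\ge F(1/Q)=r(Q,S).\qedhere
\]
\end{proof}

\begin{remark}
With an agreed distribution, the B-channel has only a small advantage over the A-channel \cite{FRZ}. For guaranteed capacities the ratio is unbounded. Uniform interferers hold the limiting relative capacity of the A-channel to $-\gamma\ln(1-e^{-\gamma})$ \cite{WZ}, which decays exponentially in $\gamma$, whereas $c^{\text{unif}}(\gamma)\to1/2$.
\end{remark}

\section{Selfish users}

We call $(P_1,\ldots,P_S)$ an equilibrium if no user $i$ can increase $R_i$ by changing $P_i$ alone.

The distorted distribution of \cite{FRZ} is far from an equilibrium at large load. It assigns probability $\gamma^*/S$ to each of the first $Q-1$ frequencies and gives each user the limiting rate $c^*/\gamma$. Suppose that one user switches to the uniform distribution on these $Q-1$ frequencies. By Lemma~\ref{lem:var} with $T_j(k)=k/\E Y_j$, its limiting rate becomes at least $c^*/\gamma^*$. The next theorem shows that neither individual distributions nor memory can produce an equilibrium better than the uniform one.

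\begin{theorem}\label{th:nash}
For all $Q,S\ge2$ and $n\ge1$, the only equilibrium of independent users is $P_1=\ldots=P_S=\U$. Its sum rate is $S\,r(Q,S)$.
\end{theorem}

\begin{proof}
The uniform system is an equilibrium by Theorem~\ref{th:saddle}. Conversely, fix an equilibrium and let $f$ be the distribution of $Y$. If $Y_{-i}$ is the output produced by all users except $i$, then
\[
I(X_i;Y)=H(Y)-H(Y_{-i}).
\]
The last term does not depend on $P_i$. So each $P_i$ maximizes $H(Y)$ when the other distributions are fixed.

\emph{Step 1: every output has positive probability.}
Replace $P_i$ by $(1-t)P_i+t\delta_v$, where $v$ is any word. If this made a new output possible, the entropy would grow by at least $ct\ln(1/t)-O(t)$ with $c>0$. This is positive for small $t$, so no new output can appear.

Let $f(y)>0$ and $y_j^\tau>0$. Choose words of positive probability that produce $y$. One of them has symbol $j$ in slot $\tau$. By the previous paragraph, changing this symbol to any $k$ leaves the output in the support of $f$. Such moves connect all outputs, so $f>0$ everywhere.

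It follows that $H(Y)$ is a smooth function of $(P_1,\ldots,P_S)$ near the equilibrium. If all users move simultaneously along $(1-t)P_i+tP_i'$, the derivative of $H(Y)$ at $t=0$ is the sum of the derivatives for the separate users. Hence it is nonpositive.

\emph{Step 2: the slots of the output are independent and multinomial.}
Fix $\tau$ and, within this step, write $y_j$ for $y_j^\tau$ and $Y_j$ for $Y_j^\tau$. Put
\[
q_j=\frac{\E Y_j}{S}>0,\qquad \pi(y)=S!\prod_{j=1}^Q\frac{q_j^{y_j}}{y_j!}.
\]
Let $P_i'$ be the distribution of $X_i$ after its $\tau$-th symbol is replaced by an independent sample from $q$. Denote derivatives at $t=0$ by a dot. Let $y^{jk}$ be the result of moving one unit of $y$ from frequency $j$ to frequency $k$ in slot $\tau$. For every function $u$,
\begin{equation}\label{eq:gen}
\sum_y\dot f(y)u(y)=\sum_yf(y)\sum_{j\ne k}y_jq_k\big[u(y^{jk})-u(y)\big].
\end{equation}
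With $\rho=f/\pi$ we have
\begin{equation}\label{eq:split}
0\ge\dot H=-\sum_y\dot f(y)\ln\rho(y)-\sum_y\dot f(y)\ln\pi(y).
\end{equation}
We show that both terms on the right are nonnegative.

For $j\ne k$ and $y_j>0$ we have $\pi(y)y_jq_k=\pi(y^{jk})(y_k+1)q_j$. By this identity and (\ref{eq:gen}), the first term equals
\[
\frac12\sum_y\sum_{j\ne k}\pi(y)y_jq_k\big[\rho(y)-\rho(y^{jk})\big]\ln\frac{\rho(y)}{\rho(y^{jk})}.
\]
It is nonnegative, and it vanishes only if $\rho(y)$ does not depend on $y^\tau$.

The means $\E Y_j$ are constant along the path, so the second term is the derivative of $\sum_j\E\ln(Y_j!)$. Fix $j$. Let $\xi_i$ be the indicator of $X_i^\tau=j$ and let $p_i=\E\xi_i$. Then $\dot p_i=q_j-p_i$, and the partial derivative of $\E\ln(Y_j!)$ in $p_i$ is $b_i=\E\ln(1+Y_j-\xi_i)$. For $i\ne l$,
\[
b_i-b_l=(p_l-p_i)\,\E\ln\frac{2+Y_j-\xi_i-\xi_l}{1+Y_j-\xi_i-\xi_l}.
\]
Since $q_j$ is the average of the $p_i$,
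\[
\sum_i(q_j-p_i)b_i=\frac1S\sum_{i<l}(p_l-p_i)(b_i-b_l)\ge0.
\]

Both terms in (\ref{eq:split}) therefore vanish. Thus $Y^\tau$ has the multinomial distribution $\pi$ and is independent of the remaining slots. This holds for every $\tau$, with a vector $q$ that we now denote by $q^\tau$.

\emph{Step 3: the users are identical and have independent symbols.}
Introduce the polynomials
\[
g_i(z)=\sum_vP_i(v)\prod_{\tau=1}^nz_{\tau,v_\tau},\qquad
\ell_\tau(z)=\sum_{j=1}^Qq_j^\tau z_{\tau,j}.
\]
By Step~2, the generating function of $Y$ is
\[
g_1\cdots g_S=(\ell_1\cdots\ell_n)^S.
\]
The $\ell_\tau$ are irreducible and involve disjoint sets of variables. By unique factorization, $g_i$ is a constant times a product of their powers. It has degree one in the variables of each slot, and it equals $1$ when all variables equal $1$. Hence $g_i=\ell_1\cdots\ell_n$, that is, $P_i=q^1\times\cdots\times q^n$.

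\emph{Step 4: each $q^\tau$ is uniform.}
The positive vector $q^\tau$ must achieve the capacity of the channel seen by one user in slot $\tau$. The divergences (\ref{eq:d}) are therefore equal for all $j$. Let $m=S-1$ and let $K'$ be binomial with parameters $m-1$ and $p$. For $0<p<1$,
\begin{align*}
d'(p)&=m\,\E\ln\frac{2+K'}{1+K'}-\frac1p\\
&\le m\,\E\frac1{1+K'}-\frac1p=-\frac{(1-p)^m}{p}<0.
\end{align*}
So $q_1^\tau=\ldots=q_Q^\tau$.
\end{proof}

Thus selfish users obtain exactly the rate that each could guarantee alone. They also reach this state by successive improvements.

\begin{statement}
Let the users, in cyclic order, replace their distributions by ones that maximize their own rates. From any initial state, all distributions converge to $\U$.
\end{statement}

\begin{proof}
The map from $P_i$ to the distribution of $Y$ multiplies $g_i$ by a nonzero polynomial, so it is linear and injective. Hence $H(Y)$ is strictly concave in $P_i$. The best response is therefore unique and, by compactness, continuous in the other distributions.

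Let $\Phi$ be the continuous map given by one full round, and let $P$ be a limit point of its iterates. The output entropy never decreases, so it has the same value at $P$ and at $\Phi(P)$. By uniqueness of the best response, no step of the round changes $P$. Thus $P$ is an equilibrium, and Theorem~\ref{th:nash} applies.
\end{proof}

\section{Colluding interferers}

We now show how much Theorem~\ref{th:saddle} depends on independence. Let $0<\beta\le\gamma$ and $\alpha=\gamma-\beta$. Besides user~1, there are $A=\lfloor\alpha Q\rfloor$ independent users with distribution $\U$ and a coalition of $B=\lfloor\beta Q\rfloor$ users. The words of the coalition have an arbitrary joint distribution and are independent of all other words. Its members thus share randomness but do not observe the other users.

Let $r_n(Q)$ be the maximum over $P_1$ of the minimum of $R_1$ over the distributions of the coalition. The relative guaranteed capacity is
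\[
c_{\text{g}}(\gamma,\beta)=\gamma\lim_{Q\to\infty}r_n(Q).
\]
The existence of the limit is proved below.

For an integer-valued variable $U$ with probabilities $f_k$, put
\[
\Delta(U)=D(U+1\,\|\,U)=\sum_kf_k\ln\frac{f_k}{f_{k+1}}.
\]
Adding an independent integer-valued variable to $U$ does not increase $\Delta(U)$. The variational formula for divergence reads
\begin{equation}\label{eq:dv}
\Delta(U)=\sup_t\big\{\E\,t(U+1)-\E e^{t(U)}+1\big\},
\end{equation}
where $t$ runs over bounded functions. Define
\[
V(\alpha,\beta)=\inf_Z\Delta(N_\alpha+Z),
\]
where $Z$ runs over nonnegative integer-valued variables independent of $N_\alpha$ with $\E Z\le\beta$. A geometric $Z$ shows that $V$ is finite.

\subsection{Lower bound}

\begin{statement}\label{st:low}
For every $n$, $\liminf_{Q\to\infty}r_n(Q)\ge V(\alpha,\beta)$.
\end{statement}

\begin{proof}
Take $P_1=\U$. By (\ref{eq:slots}) we may assume $n=1$. For each $Q$ choose a worst distribution of the coalition, and pass to a subsequence on which $R_1$ tends to its lower limit.

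Let $U_Q$ be the number of interferers on an independent, uniformly chosen frequency. It is the sum of a binomial variable with parameters $A$, $1/Q$ and an independent variable $Z_Q\ge0$ with mean $B/Q\le\beta$. Along a further subsequence $Z_Q$ converges in distribution to some $Z$ with $\E Z\le\beta$, and $U_Q$ converges to $U=N_\alpha+Z$.

Apply Lemma~\ref{lem:var} with $T_j=e^t$ for a bounded $t$. User~1 occupies a given frequency with probability $1/Q$, so
\[
R_1\ge\E\,t(U_Q+1)-\E e^{t(U_Q)}+1-O(1/Q).
\]
Let $Q\to\infty$ and then take the supremum over $t$. By (\ref{eq:dv}), the limit of $R_1$ is at least $\Delta(U)\ge V(\alpha,\beta)$.
\end{proof}

\subsection{Upper bound}

\begin{statement}\label{st:up}
For every $n$, $\limsup_{Q\to\infty}r_n(Q)\le V(\alpha,\beta)$.
\end{statement}

\begin{proof}
Fix an admissible $Z$ such that $U=N_\alpha+Z$ has $\Delta(U)<\infty$. If $Z$ is constant, replace it by $0$, which does not change $\Delta(U)$.

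For $0<s<1$ let $Z_s$ have probabilities proportional to $s^kP(Z=k)$. It has finite variance, and $\E Z_s<\beta$. The independent sum $U_s=N_{s\alpha}+Z_s$ has probabilities proportional to $s^kf_k$, where $f_k=P(U=k)$. By dominated convergence,
\begin{equation}\label{eq:tilt}
\Delta(U_s)=\ln\frac1s+\frac{\E\big[s^U\ln(f_U/f_{U+1})\big]}{\E s^U}\to\Delta(U)
\end{equation}
as $s\to1$.

Choose $\delta>0$ with $\delta+\E Z_s<\beta$. In each slot, independently of the other slots, the coalition draws a Poisson number $M$ with mean $(\alpha+\delta)Q$ and independent copies $Z^{(1)},\ldots,Z^{(Q-1)}$ of $Z_s$. Then $M-A$ members choose independent uniform frequencies, $Z^{(j)}$ members occupy frequency $j$ for each $j<Q$, and the rest occupy frequency $Q$. This is impossible only on the event
\[
\mathcal{B}=\{M<A\}\cup\Big\{M-A+\sum_{j<Q}Z^{(j)}>B\Big\},
\]
on which all members occupy frequency $Q$. By Chebyshev's inequality, $P(\mathcal{B})=O(1/Q)$.

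The resulting channel is memoryless, so it suffices to consider one slot with an arbitrary input $X$. Regard the symbols of the $A$ uniform users and the uniform symbols of the coalition as consecutive terms of one i.i.d.\ sequence. For $j<Q$, let $W_j'$ be $Z^{(j)}$ plus the number of occurrences of $j$ among the first $M$ terms. The $W_j'$ are independent and distributed as $N_{\alpha+\delta}+Z_s$. Put $Y_j'=W_j'+\mathbf{1}\{X=j\}$ for $j<Q$. Then
\[
I(X;Y')\le\max_jD(P_{Y'|X=j}\|P_{W'})=\Delta(W_1')\le\Delta(U_s).
\]
Outside $\mathcal{B}$, the vector $Y'$ gives the first $Q-1$ coordinates of $Y$. These determine the last coordinate, since the total is fixed. Therefore
\begin{align*}
I(X;Y)&\le I(X;Y')+H(\mathbf{1}_{\mathcal{B}})+P(\mathcal{B})\ln Q\\
&\le\Delta(U_s)+o(1).
\end{align*}
It remains to use (\ref{eq:tilt}) and take the infimum over $Z$.
\end{proof}

Statements~\ref{st:low} and~\ref{st:up} together give the capacity.

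\begin{theorem}\label{th:coal}
Let $0<\beta\le\gamma$, and let the interferers outside the coalition be independent and uniform. For every block length $n$,
\[
c_{\text{g}}(\gamma,\beta)=\gamma\,V(\gamma-\beta,\beta).
\]
\end{theorem}

\subsection{Large load}

Let $J(\eta)=\int(p')^2/p$ be the Fisher information of a real variable $\eta$ with an absolutely continuous density $p$, and let $J(\eta)=\infty$ if there is no such density. Put
\[
J^*(b)=\inf\{J(G+\zeta):\ \zeta\ge0,\ \E\zeta\le b\},
\]
where $G$ is standard normal and independent of $\zeta$. Let $-a=-2.3381\ldots$ be the largest zero of the Airy function $\Ai$, and let
\[
\kappa=8a^3/27=3.787\ldots
\]

\begin{theorem}\label{th:load}
In the setting of Theorem~\ref{th:coal},
\begin{equation}\label{eq:airy}
c_{\text{g}}(\gamma,\beta)\le\kappa\gamma/\beta^2
\end{equation}
for all $0<\beta\le\gamma$. Moreover, let $\gamma\to\infty$.
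\begin{enumerate}
\item If $\beta/\sqrt\gamma\to b<\infty$, then $c_{\text{g}}(\gamma,\beta)\to J^*(b)/2$. Here $J^*(0)=1$, and $J^*(b)<1$ for $b>0$.
\item If $\beta/\sqrt\gamma\to\infty$, then $c_{\text{g}}(\gamma,\beta)\sim\kappa\gamma/\beta^2$.
\end{enumerate}
In particular, $c_{\text{g}}(\gamma,\beta)\to1/2$ if and only if $\beta=o(\sqrt\gamma)$.
\end{theorem}

\begin{proof}
Take $Z=\lfloor\beta\zeta_0\rfloor$ with $\zeta_0$ from Lemma~\ref{lem:airy}. Then $\E Z\le\beta$ and $Z+1=\lfloor\beta(\zeta_0+1/\beta)\rfloor$. By data processing,
\[
\Delta(N_\alpha+Z)\le\Delta(Z)\le D(\zeta_0+1/\beta\,\|\,\zeta_0)\le\kappa/\beta^2.
\]
This proves (\ref{eq:airy}).

For the lower bounds, choose for each $\gamma$ an admissible $Z$ with $\Delta(N_\alpha+Z)\le V(\alpha,\beta)+\gamma^{-3}$.

In case 2 the variables $Z/\beta$ are tight, and $(N_\alpha-\alpha)/\beta\to0$ in probability. Every subsequential limit $\zeta$ of $(N_\alpha+Z-\alpha)/\beta$ satisfies $\zeta\ge0$ and $\E\zeta\le1$. Lemma~\ref{lem:fisher}(a) and Lemma~\ref{lem:airy} give $\liminf\beta^2V\ge\kappa$, which matches (\ref{eq:airy}).

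In case 1 we have $\alpha\sim\gamma$. The variables $(N_\alpha+Z-\alpha)/\sqrt\alpha$ are tight, and every subsequential limit has the form $G+\zeta$ with an independent $\zeta\ge0$, $\E\zeta\le b$. Lemma~\ref{lem:fisher}(a) gives $\liminf\alpha V\ge J^*(b)/2$. Conversely, given such a $\zeta$, take $Z=\lfloor\beta\zeta/b\rfloor$, or $Z=0$ if $b=0$. Then $\E Z\le\beta$ and $Z/\sqrt\alpha\to\zeta$ almost surely. Lemma~\ref{lem:fisher}(b) gives $\limsup\alpha V\le J(G+\zeta)/2$.

Finally, $J(G+\zeta)=\E\big(\E[G\mid G+\zeta]^2\big)$. This equals $1$ for $\zeta=0$. It is less than $1$ for an exponential $\zeta$ with mean $b>0$, since $G$ is then not a function of $G+\zeta$. The last assertion follows by passing to subsequences.
\end{proof}

\begin{remark}
The conclusions for $\beta=o(\sqrt\gamma)$ and for $\beta/\sqrt\gamma\to\infty$ remain valid if the users outside the coalition are independent but choose arbitrary distributions, with either the lower or the upper limit in $Q$. The upper bounds persist because the uniform choice is still available.

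For the lower bounds, let $\lambda_j$ be the mean number of these users on frequency $j$, and let $\sigma=\sqrt\gamma$ or $\sigma=\beta$, respectively. Apply Lemma~\ref{lem:var} with $\ln T_j(k)=w((k-\lambda_j)/\sigma)/\sigma$ and expand as in Lemma~\ref{lem:fisher}(a). On a random frequency, the centered contribution of these users has second moment at most $\alpha$. In the second case it disappears after scaling. In the first, every limit law has second moment at most $1$, so $J\ge1$ by the Cram\'er--Rao inequality.
\end{remark}

\section{Conclusion}

For independent users with single-user decoding, the bound $c^{\text{unif}}(\gamma)$ of \cite{FRZ} is both the guaranteed and the equilibrium relative capacity, at every block length. The larger value $c^*$ for $\gamma>\gamma^*$ requires an agreement that some user would gain by breaking. At large load the guarantee survives a coalition of $o(\sqrt{SQ})$ users and tends to zero when the coalition is much larger than $\sqrt{SQ}$. Theorem~\ref{th:nash} concerns exact equilibria, and the results on coalitions concern the limit $Q\to\infty$. Approximate equilibria and coalitions at finite $Q$ are not treated here.

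\appendix

\begin{lemma}\label{lem:var}
Let $X$ be uniform on $\{1,\ldots,Q\}$, let $W$ be an independent vector taking finitely many values in $\mathbb{Z}_{\ge0}^Q$, and let $Y=\e_X+W$. For functions $T_j\ge0$ with $T_j(k)>0$ when $k\ge1$,
\[
I(X;Y)\ge\frac1Q\sum_{j=1}^Q\big[\E\ln T_j(W_j+1)-\E T_j(Y_j)+1\big].
\]
\end{lemma}

\begin{proof}
This is the standard variational bound. Since $\ln u\le u-1$,
\begin{align*}
\E\ln T_X(Y_X)-I(X;Y)&=\E\ln\frac{T_X(Y_X)P(Y)}{P(Y\mid X)}\\
&\le\frac1Q\sum_{j=1}^Q\E T_j(Y_j)-1.
\end{align*}
Given $X=j$, the variable $Y_X$ is distributed as $W_j+1$.
\end{proof}

\begin{lemma}\label{lem:convex}
For $m\ge1$ and $Q\ge2$, the function $F$ in \textup{(\ref{eq:F})} is convex on $[0,1]$.
\end{lemma}

\begin{proof}
Let $p>0$, $\lambda=mp$ and $K=K_p$. For any function $u$, the second derivative of $\E u(K)$ in $p$ is
\[
p^{-2}\,\E\big[K(K-1)\big(u(K)-2u(K-1)+u(K-2)\big)\big],
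\]
where the terms with $K\le1$ are zero. Hence
\[
p^2F''(p)=\Big(\frac{\lambda}{\lambda+1/Q}\Big)^2-\E\chi(K)\ge\theta(\lambda)-\E\chi(K).
\]
Here $\theta(x)=(2x/(2x+1))^2$, $\chi(0)=\chi(1)=0$, and
\[
\chi(k)=k(k-1)\ln\frac{k^2}{k^2-1},\quad k\ge2.
\]
We must show that $\E\chi(K)\le\theta(\lambda)$.

If $\lambda\le1/2$, then $\E\chi(K)\le\E K(K-1)\le\lambda^2\le\theta(\lambda)$.

Let $\lambda>1/2$. For $k\ge2$, the inequalities $\ln x\le(x-1)/\sqrt x$ for $x\ge1$ and $\ln\frac{k+1}{k-1}\ge\frac2k$ give
\[
\chi(k)\le\sqrt{\frac{k-1}{k+1}}\le e^{-1/k}\le\Big(1+\frac1{2k}\Big)^{-2}=\theta(k).
\]
We have $\theta(1/2)=1/4$, $\theta'(1/2)=1/2$ and $\theta''(x)=8(1-4x)/(2x+1)^4$. So the function $\tilde\theta$ that equals $x/2$ on $[0,1/2]$ and $\theta(x)$ on $[1/2,\infty)$ is concave. It majorizes $\chi$ on the nonnegative integers, and Jensen's inequality gives $\E\chi(K)\le\tilde\theta(\lambda)=\theta(\lambda)$.
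\end{proof}

The first part of the next lemma is the classical ground state problem for a linear potential.

\begin{lemma}\label{lem:airy}
If $\zeta\ge0$ and $\E\zeta\le1$, then $J(\zeta)\ge2\kappa$. There is a variable $\zeta_0\ge0$ with $\E\zeta_0=1$ such that
\[
D(\zeta_0+h\,\|\,\zeta_0)\le\kappa h^2\quad\text{for all }h>0.
\]
\end{lemma}

\begin{proof}
Let $\zeta\ge0$ have density $p$ and finite $J(\zeta)$. Then $\psi=\sqrt p$ satisfies $\psi(0)=0$ and $J(\zeta)=4\int(\psi')^2$. For $t>0$, the operator $-d^2/dx^2+t^3x$ on $(0,\infty)$ with zero boundary condition has lowest eigenvalue $at^2$, with eigenfunction $\Ai(tx-a)$. Therefore
\begin{equation}\label{eq:ground}
J(\zeta)/4+t^3\,\E\zeta-at^2\ge0.
\end{equation}
If $\E\zeta\le1$, the choice $t=t_0=2a/3$ gives $J(\zeta)\ge16a^3/27=2\kappa$.

Let $\zeta_0$ have density $p$ proportional to $\Ai(t_0x-a)^2$ on $(0,\infty)$. For this variable the left side of (\ref{eq:ground}) attains its minimum $0$ at $t=t_0$. Differentiation in $t$ gives $\E\zeta_0=1$, and then $J(\zeta_0)=2\kappa$.

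Put $L=-\ln p$. The function $\Ai$ is entire of order $3/2$, and its zeros $-a_k$ are real, with $a=a_1<a_2<\ldots$ Hadamard's factorization yields
\[
L''(x)=2t_0^2\sum_{k\ge1}(t_0x-a+a_k)^{-2},
\]
which decreases on $(0,\infty)$. By Taylor's formula,
\begin{align*}
D(\zeta_0+h\,\|\,\zeta_0)&=\E\big[L(\zeta_0+h)-L(\zeta_0)\big]\\
&\le h\,\E L'(\zeta_0)+\frac{h^2}2\,\E L''(\zeta_0).
\end{align*}
Both $p$ and $p'$ vanish at $0$ and at infinity. Hence $\E L'(\zeta_0)=-\int p'=0$ and $\E L''(\zeta_0)=J(\zeta_0)-\int p''=2\kappa$.
\end{proof}

\begin{lemma}\label{lem:fisher}
Let $U$ run through a sequence of integer-valued variables.

\textup{(a)} If $\sigma\to\infty$ and $(U-\mu)/\sigma\to\eta$ in distribution for some numbers $\mu$, then $\liminf\sigma^2\Delta(U)\ge J(\eta)/2$.

\textup{(b)} Let $U=N_\alpha+Z$ with independent terms and $Z\ge0$. If $\alpha\to\infty$ and $Z/\sqrt\alpha\to\zeta$ almost surely, then $\limsup\alpha\Delta(U)\le J(G+\zeta)/2$.
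\end{lemma}

\begin{proof}
(a) Huber's characterization of Fisher information \cite[Sec.~4.4]{Hu} states that, for every real variable $\eta$,
\[
J(\eta)=\sup_w\E\big[2w'(\eta)-w(\eta)^2\big],
\]
where $w$ runs over continuously differentiable functions with compact support. Fix such a $w$, and put $t(k)=w(x)/\sigma$ with $x=(k-\mu)/\sigma$. Uniformly in $k$,
\[
\sigma^2\big[t(k+1)-e^{t(k)}+1\big]=w'(x)-\tfrac12w(x)^2+o(1).
\]
Substitute this in (\ref{eq:dv}), pass to the limit and take the supremum over $w$.

(b) Write $N=N_\alpha$ and $f_k=P(U=k)$. The identity $\alpha P(N=i-1)=iP(N=i)$ gives $f_{k-1}/f_k=\E[N\mid U=k]/\alpha$. So
\[
\Delta(U)=\E\,\varphi\Big(\frac{\Xi}{\sqrt\alpha}\Big),\qquad
\Xi=\E\Big[\frac{N-\alpha}{\sqrt\alpha}\,\Big|\,U\Big],
\]
where $\varphi(x)=(1+x)\ln(1+x)-x$. We have $\varphi(x)\le x^2/2+|x|^3$ for $x\ge-1$, and $\E\,\Xi^4\le3+1/\alpha$ by Jensen's inequality. Hence
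\[
\alpha\Delta(U)\le\tfrac12\E\,\Xi^2+O(\alpha^{-1/2}).
\]

For real $x$ put $k=\lfloor\alpha+x\sqrt\alpha\rfloor$ and
\[
p_\alpha(x)=\sqrt\alpha\,f_k,\qquad m_\alpha(x)=\E\big[(N-\alpha)\mathbf{1}\{U=k\}\big].
\]
Then $p_\alpha$ is a probability density, and $m_\alpha(x)/p_\alpha(x)$ is the value of $\Xi$ on $\{U=k\}$. The numbers $\sqrt\alpha\,P(N=i)$ are uniformly bounded, and $|i-\alpha|P(N=i)\le1$ by unimodality. Condition on $Z$ and apply the local limit theorem for $N$ together with bounded convergence. For every $x$ this gives $p_\alpha(x)\to p(x)$ and $m_\alpha(x)\to-p'(x)$, where $p>0$ is the density of $G+\zeta$.

By Scheff\'e's lemma $p_\alpha\to p$ in $L^1$. So $\Xi$ converges in distribution to $-(p'/p)(G+\zeta)$. The fourth moments are bounded, and therefore $\E\,\Xi^2\to J(G+\zeta)$.
\end{proof}

\end{document}
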